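# What Gradient Samples Determine: Tight Bounds for First-Order Convex Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well *first-order convex fitting* (`FCF`) can learn a convex function with $k$ linear pieces on $\mathbb R^d$ from its exact gradients at $T$ independent points drawn from an unknown density. Dawkins, Han, and Xu (2022) gave a sample bound of $\tilde O(k^3/\varepsilon^2)$ for error $\varepsilon$, by controlling the region where at least one fit of the data has the wrong gradient. We find the exact limit of such guarantees. For fixed $k\ge3$, the worst-case expected mass of this region is $(1+o(1))\kappa_d(k)/T$, where

$$\kappa_1(k)=2(k-1),\qquad \kappa_2(k)=\binom k2+3k-6,\qquad \kappa_d(k)=k(k-1)\quad(d\ge3).$$

The constant is quadratic already in the plane, where the pieces have only $O(k)$ common boundaries.

We then show that prediction is much cheaper. First, after $O((k+\log(1/\delta))/\varepsilon)$ samples, with probability $1-\delta$, *every* output of the `FCF` algorithm has error at most $\varepsilon$. This order is optimal. Second, the minimax expected error lies between $(k-1)/(T+k)$ and $(k-1)/T$ in every dimension. Observing function values as well lowers it by a factor that tends to exactly $e$ as $T/k\to\infty$.

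## 1 Introduction

Learning from gradients arises whenever we see an agent's choices but not its payoffs. Suppose a buyer with quasi-linear utility chooses among $k$ bundles $y_1,\dots,y_k\in\mathbb R^d$ with private values $v_1,\dots,v_k$. At prices $x$, the buyer's surplus is the convex function $f(x)=\max_i(v_i-y_i\cdot x)$, and the purchased bundle is $-\nabla f(x)$. A purchase history therefore reveals gradients of $f$ and none of its values.

Dawkins, Han, and Xu (2022) proposed to learn from such data by first-order convex fitting. Their algorithm takes one affine function for each observed gradient and chooses the intercepts as any solution of a linear system. For error $\varepsilon$ and confidence $1-\delta$, they gave the sample bounds

$$O\Big(\frac{k^3}{\varepsilon^2}\log\frac k\delta\Big)\ \text{ from gradients alone},\qquad O\Big(\frac k\varepsilon\log\frac k\delta\Big)\ \text{ with function values}.$$

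The linear system has many solutions, and their analysis counts a test point as correct only when all the resulting fits are correct there. This matches the practice of revealed preference theory, which draws a conclusion only if every rationalization of the data supports it (Varian 1982). A seller who just wants a good forecast needs less.

> How many gradient samples are needed before all fits are correct at most points? How many are needed before each fit, taken separately, predicts well? How much would function values help?

### 1.1 Our Results and Techniques

We answer the three questions for exact gradients and worst-case input densities. The table gives sample complexities for $k\ge3$, $\varepsilon\le1/8$ and $\delta=1/4$.

| Goal | Dawkins, Han, and Xu | This paper |
|---|---|---|
| All fits are correct on a common set of mass $1-\varepsilon$ ($d\ge2$) | $O(k^3\log k/\varepsilon^2)$ | $\Theta(k^2/\varepsilon)$ |
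| Each fit has error at most $\varepsilon$ | $O(k^3\log k/\varepsilon^2)$ | $\Theta(k/\varepsilon)$ |
| Error at most $\varepsilon$, given function values | $O(k\log k/\varepsilon)$ | $\Theta(k/\varepsilon)$ |

Our main result is an exact form of the first row. Once samples with equal gradients are merged, the largest possible number of irredundant inequalities in the `FCF` system is $\kappa_d(k)$ (Theorem 1). The same number is the sharp constant for the mass of the region where some fit errs (Theorem 2). The hard case is the plane. For the upper bound, we use a negative type inequality to show that the pairs of pieces whose inequalities are irredundant in both directions form a planar graph. For the lower bound, we construct a matching example with all but one of its slopes on a parabola.

It follows that the earlier method of analysis cannot go below $k^2/\varepsilon$. The algorithm itself does: all of its outputs attain the optimal order (Theorem 3). The proof uses permutation stability, the condition that characterizes when fitting is possible, to count the fits near the truth.

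Finally, we prove a lower bound for all learners whose leading constant is attained by Rockafellar's classical fit (Theorem 4). Comparing it with the missing mass shows that function values are asymptotically worth a factor of $e$.

### 1.2 Related Work

The fitting inequalities and their solution by shortest paths go back to Rockafellar (1966), Afriat (1967) and Rochet (1987). Crowell and Tran (2016) study the solution set as a tropical polytope of incentive compatible payments. Theorem 1 determines how the dimension of the data limits the number of facets of this polytope. PAC learning from revealed preferences was initiated by Beigman and Vohra (2006), and Balcan et al. (2014) obtained bounds for several parametric utility classes.

The closest recent work is by Fatemi et al. (2026) on noiseless inverse optimization. Building on Campi and Garatti (2008), they show that particular estimators learn a known linear model with $D$ parameters from $O((D+\log(1/\delta))/\varepsilon)$ samples, and they give lower bounds of matching order. When the slopes are known, this yields one fit that needs $O(k/\varepsilon)$ samples at constant confidence. Stable compression (Bousquet et al. 2020) gives the same order, so we do not claim the existence of one good fit as new. These arguments depend on the rule that selects the fit. Theorem 3 holds for every rule, although for general classes an arbitrary consistent learner can lose a factor $\log(1/\varepsilon)$ (Auer and Ortner 2007). Its proof combines the double sample of Blumer et al. (1989) with local counting in the spirit of Zhivotovskiy and Hanneke (2018).

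Another related line of work concerns the region where consistent hypotheses disagree. This region governs selective classification (El-Yaniv and Wiener 2010), and for binary classes its mass is controlled by the star number (Hanneke and Yang 2015; Hanneke 2016). Theorem 2 follows that pattern, and our contribution is the exact constant for convex gradients. Leave-one-out analysis and sharp constants for expected error appear in Haussler, Littlestone, and Warmuth (1994) and Li, Long, and Srinivasan (2001). We use Ramsey's theorem to make a learner depend only on order, as in Moran, Snir, and Manber (1985) and Alon et al. (2019). The constant $1/e$ for the missing mass is known (Berend and Kontorovich 2012).

## 2 The Problem of Learning by First-Order Convex Fitting

A *$k$-piece function* is $f=\max_{i\in[k]}l_i$, where $l_i(x)=q_i\cdot x+b_i$ and the slopes $q_i\in\mathbb R^d$ are distinct. Our upper bounds also cover functions with fewer pieces. Outside finitely many hyperplanes, a point $x$ has a unique maximizing index $\lambda(x)$, which we call its *label*. We consider only such points.

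A *dataset* $S$ consists of points $x_1,\dots,x_T$, with $T\ge1$, and their gradients $p_t=q_{\lambda(x_t)}$. In probabilistic statements, the points are drawn independently from a distribution $\mathcal D$ with a density. The learner is given neither $f$ nor $\mathcal D$.

Algorithm 1 of Dawkins, Han, and Xu (2022) returns a function

$$h(x)=\max_{t\in[T]}\{c_t+p_t\cdot(x-x_t)\},\qquad\text{where } c_s-c_t\ge p_t\cdot(x_s-x_t)\text{ for all }s,t. \tag{1}$$

Throughout, a *fit* means a function of this form. Its error is $\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[\nabla h(x)\ne\nabla f(x)]$. The *undetermined region* is

$$U(S)=\{x:\text{ some fit $h$ is differentiable at $x$ and }\nabla h(x)\neq\nabla f(x)\}.$$

**Problem.** *In the worst case over $f$ and $\mathcal D$, how large are the mass $\mathcal D(U(S))$, the error of the worst fit, and the error of the best learner?*

**The constraint graph.** Let $I$ be the set of labels observed in $S$, and define the *gaps* $g_{ij}=l_i-l_j$. If $p_s=p_t$, then (1) forces the two corresponding affine functions to coincide. Hence the fits are exactly the functions $h_u=\max_{i\in I}(l_i+u_i)$ with

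$$u_j-u_i\le w_{ij}:=\min_{t:\,\lambda(x_t)=i}g_{ij}(x_t)\qquad(i,j\in I,\ i\ne j). \tag{2}$$

All $w_{ij}$ are positive. We regard them as arc lengths in the complete directed graph on $I$, and write $\operatorname{dist}(i,j)$ for the shortest path distance. A sample point attaining the minimum in (2) is a *witness* of the arc $(i,j)$.

Summing (2) along a path gives $u_j-u_i\le\operatorname{dist}(i,j)$. The feasible vector $u^i=\operatorname{dist}(i,\cdot)$ attains equality for all $j$.

**Lemma 1.** *A point $x$ with label $i$ lies in $U(S)$ if and only if $i\notin I$ or $g_{ij}(x)<\operatorname{dist}(i,j)$ for some $j\in I$. Moreover, $\mathcal D(U(S))\le k\sup_h\operatorname{err}(h)$, where $h$ ranges over the fits.*

*Proof.* For $i\in I$, piece $i$ of $h_u$ fails to attain the maximum at $x$ exactly when $u_j-u_i>g_{ij}(x)$ for some $j$. So the stated condition says that piece $i$ is absent or inactive at $x$ in some fit. This is necessary for $x\in U(S)$.

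It is also sufficient. The solution set of (2) is convex and has $0$ in its interior. We can therefore perturb $u$ into the interior so that exactly one piece is active at $x$, and that piece is not $i$.

Finally, up to a null set, $U(S)$ is covered by the error sets of the fits $h_{u^i}$, $i\in I$. □

For interior $u$, the function $h_u$ is differentiable at all sample points and generates the same data as $f$. Thus at every point of $U(S)$, two possible ground truths with at most $k$ pieces have different gradients.

## 3 An Exact Bound on What the Data Determine

**Definition 1.** *[Essential Arc] An arc $(i,j)$ is* essential *if it is strictly shorter than every other simple path from $i$ to $j$.*

Equivalently, its inequality in (2) is not implied by the others. Any two labels are joined by a shortest path consisting of essential arcs. Indeed, take a shortest path with as many arcs as possible. Replacing an inessential arc would give a shortest walk with more arcs, and this walk would be simple because all lengths are positive.

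**Theorem 1.** *Let $k\ge3$. The maximum number of essential arcs, over all $k$-piece functions on $\mathbb R^d$ and all datasets, is*

$$\kappa_d(k)=\begin{cases}2(k-1)&d=1,\\[2pt] \binom k2+3k-6&d=2,\\[2pt] k(k-1)&d\ge3.\end{cases}$$

Two remarks may help in reading the theorem. First, the cases $d=1$ and $d\ge3$ simply count the ordered pairs of regions of $f$ that can share a boundary. The same count in the plane would give $6k-12$, which is wrong for every $k\ge5$. Each fit induces a planar subdivision, but different fits of the same data can induce very different ones.

Second, planarity still matters. Every pair of labels can have an essential arc in one direction, but at most $3k-6$ pairs can have one in both directions. A single example meets both limits.

### 3.1 Proof of Theorem 1

**Proof of the Upper Bound**

For $d\ge3$ there is nothing to prove. The next lemma settles $d=1$, since it leaves only the arcs between consecutive observed slopes.

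**Lemma 2.** *If $i,j,a\in I$ and $q_a$ lies in the open segment between $q_i$ and $q_j$, then $(i,j)$ is not essential.*

*Proof.* Let $x$ be a witness of $(i,j)$ and let $y$ be a sample point with label $a$. Then $(q_a-q_i)\cdot(y-x)=g_{ai}(y)+g_{ia}(x)>0$. Since $q_a-q_j$ is a negative multiple of $q_a-q_i$, we have $g_{aj}(y)<g_{aj}(x)$. Therefore

$$w_{ia}+w_{aj}\le g_{ia}(x)+g_{aj}(y)<g_{ij}(x)=w_{ij}.\qquad\square$$

Call a pair $\{i,j\}$ *two-way* if both $(i,j)$ and $(j,i)$ are essential.

**Lemma 3.** *Let $1,2,3,4$ denote distinct observed labels. If the open segments $q_1q_3$ and $q_2q_4$ meet, then $\{1,3\}$ and $\{2,4\}$ are not both two-way.*

*Proof.* Write the common point as $\alpha_1q_1+\alpha_3q_3=\alpha_2q_2+\alpha_4q_4$, with positive coefficients and $\alpha_1+\alpha_3=\alpha_2+\alpha_4=1$. Then $\alpha_1l_1+\alpha_3l_3-\alpha_2l_2-\alpha_4l_4$ is a constant $\beta$, and hence

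$$\alpha_3g_{13}=\alpha_2g_{12}+\alpha_4g_{14}-\beta.$$

Evaluate this identity at a witness of $(1,3)$, and do likewise for $(3,1)$, $(2,4)$ and $(4,2)$:

$$\begin{aligned}
\alpha_3w_{13}&\ge\alpha_2w_{12}+\alpha_4w_{14}-\beta,&\qquad \alpha_1w_{31}&\ge\alpha_2w_{32}+\alpha_4w_{34}-\beta,\\
\alpha_4w_{24}&\ge\alpha_1w_{21}+\alpha_3w_{23}+\beta,&\qquad \alpha_2w_{42}&\ge\alpha_1w_{41}+\alpha_3w_{43}+\beta.
\end{aligned}$$

Multiply the inequality for the arcs leaving $i$ by $\alpha_i$ and add. The terms in $\beta$ cancel. With $D_{ij}=w_{ij}+w_{ji}$, we obtain $\Phi(D)\le0$, where

$$\Phi(D)=\sum_{i\in\{1,3\}}\sum_{j\in\{2,4\}}\alpha_i\alpha_jD_{ij}-\alpha_1\alpha_3D_{13}-\alpha_2\alpha_4D_{24}.$$

Now place $1,2,3,4$ in order on a circle, with consecutive spacings $D_{12},D_{23},D_{34},D_{41}$. Let $\bar D$ be distance along the circle. For consecutive labels, $\bar D_{ij}\le D_{ij}$. If both pairs are two-way, then

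$$\bar D_{13}=\min\{D_{12}+D_{23},\,D_{14}+D_{43}\}>D_{13},$$

and similarly $\bar D_{24}>D_{24}$. Thus $\Phi(\bar D)<\Phi(D)\le0$.

On the other hand, let $\chi_i$ indicate whether $i$ lies in a uniformly random half circle. If $C$ is the circumference, then $\bar D_{ij}=\frac C2\,\mathbb E(\chi_i-\chi_j)^2$. Expanding the squares gives

$$\Phi(\bar D)=\frac C2\,\mathbb E\big(\alpha_1\chi_1+\alpha_3\chi_3-\alpha_2\chi_2-\alpha_4\chi_4\big)^2\ge0,$$

a contradiction. □

The last display is the classical negative type inequality for cut metrics (Deza and Laurent 1997).

Let $d=2$, and draw each two-way pair $\{i,j\}$ as the segment $q_iq_j$. By Lemma 2, no segment passes through the slope of another observed label. By Lemma 3, no two segments cross. The two-way pairs therefore form a simple planar graph on at most $k$ vertices, which has at most $3k-6$ edges. Every other pair contributes at most one essential arc, so the total is at most $\binom k2+3k-6$.

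**Proof of the Lower Bound**

*The cases $d=1$ and $d\ge3$.* Say that pieces $i$ and $j$ *touch* if at some point they are equal and strictly exceed all the others. Fix a small $\eta>0$. For each ordered touching pair $(i,j)$, choose a nearby sample point where $g_{ij}=\eta$ and $g_{ia}>\eta$ for all $a\ne i,j$. All arcs then have length at least $\eta$. The touching arcs have length exactly $\eta$, so they are essential.

For $d=1$, take $l_i(x)=2ix-i^2$. Consecutive pieces touch, which gives $2(k-1)$ arcs.

For $d\ge3$, use the moment curve (Gale 1963):

$$l_i(x)=ix^{(1)}+i^2x^{(2)}+i^3x^{(3)}-i^4.$$

Given $i\ne j$, choose $x$ and $c$ so that $(t-i)^2(t-j)^2=t^4-x^{(3)}t^3-x^{(2)}t^2-x^{(1)}t+c$ for all $t$. Then $l_a(x)=c-(a-i)^2(a-j)^2$. Hence all pairs touch, which gives $k(k-1)$ arcs.

*The case $d=2$.* Let $m=k-1$ and use the labels $0,1,\dots,m$. Put $s_i=(-1/4)^i$. For a large number $R$, define

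$$l_0(x)=(0,-1)\cdot x-R,\qquad l_i(x)=(s_i,s_i^2)\cdot x\quad(i\in[m]).$$

For each $i\in[m]$, the dataset contains the three points

$$a_i=\Big(\frac{12}{s_i},-\frac1{s_i^2}\Big),\qquad y_i^{\pm}=\frac{R\pm100}{1-s_i^2}\,(2s_i,-1).$$

For distinct $i,j\in[m]$, let $r=s_j/s_i=(-1/4)^{j-i}$. Direct substitution gives

$$g_{ij}(a_i)=(1-r)(11-r)\ \begin{cases}\in(10,15)&\text{if }j>i,\text{ since }-\tfrac14\le r\le\tfrac1{16},\\ =75&\text{if }j\in\{i-1,i-2\},\text{ since }r\in\{-4,16\},\\ >75&\text{if }j\le i-3,\text{ since }|r|\ge64.\end{cases} \tag{3}$$

Also $g_{i0}(a_i)\to\infty$ as $R\to\infty$. At a point $\tau(2s_i,-1)$ we have

$$l_0-l_i=\tau(1-s_i^2)-R,\qquad l_i-l_j=\tau(s_i-s_j)^2\quad(j\in[m]).$$

So for large $R$, the points $a_i$ and $y_i^-$ have label $i$, and $y_i^+$ has label $0$. Moreover $g_{i0}(y_i^-)=g_{0i}(y_i^+)=100$, while the gaps from the top piece to all remaining pieces at $y_i^\pm$ tend to infinity with $R$. For large $R$ we conclude that

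$$w_{ij}=g_{ij}(a_i),\qquad w_{i0}=w_{0i}=100\qquad(i,j\in[m],\ i\neq j).$$

Every arc is longer than $10$. The following arcs are essential.

* The $\binom m2$ arcs $(i,j)$ with $1\le i<j$. They are shorter than $15$, and any other path is longer than $20$.
* The $2m-3$ arcs $(i,j)$ with $j\ge1$ and $i-j\in\{1,2\}$. They have length $75$. Any other path from $i$ to $j$ contains a descending arc, of length at least $75$, and at least one more arc.
* The $2m$ arcs entering or leaving $0$. They have length $100$. Any other path with the same endpoints contains such an arc and at least one more.

Their number is $\binom m2+4m-3=\binom k2+3k-6$. This completes the proof of Theorem 1. □

### 3.2 The Mass of the Undetermined Region

**Theorem 2.** *Let $k\ge3$ and $\kappa=\kappa_d(k)$. For every $k$-piece function on $\mathbb R^d$ and every $\mathcal D$ with a density,*

$$\mathbb E\,\mathcal D(U(S))\le\frac{\kappa}{T+1}.$$

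*There is one such pair $(f,\mathcal D)$, with $\mathcal D$ compactly supported, for which*

$$\mathbb E\,\mathcal D(U(S))\ge\big(1-2e^{-T/\kappa}\big)\frac{\kappa}{T+1}\qquad\text{for all }T\ge1.$$

*Proof of the upper bound.* Draw a dataset $Z$ of $T+1$ points, and call $x_t$ *critical* if $x_t\in U(Z\setminus x_t)$. By exchangeability,

$$(T+1)\,\mathbb E\,\mathcal D(U(S))=\mathbb E[\text{number of critical points}]. \tag{4}$$

If $Z$ has only one label, no point is critical. Otherwise, choose one witness for each essential arc of $Z$. By Theorem 1, at most $\kappa$ points are chosen. Every observed label has an outgoing essential arc, so it occurs among the chosen points.

Deleting an unchosen point $x_t$ preserves $I$ and the lengths of the essential arcs, and it shortens no arc. It therefore preserves all distances. If $x_t$ has label $i$, then $g_{ij}(x_t)\ge w_{ij}\ge\operatorname{dist}(i,j)$ for all $j\in I\setminus\{i\}$. By Lemma 1, $x_t$ is not critical. □

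For the lower bound, we replace the witnesses in Section 3.1 by $\kappa$ small balls, each of which usually contributes a critical point. Appendix A gives the details and proves the following PAC form.

**Corollary 1.** *Let $d\ge2$, $k\ge3$, $\varepsilon\le1/8$ and $2^{-k}\le\delta\le1/2$. The number of samples needed to guarantee $\Pr[\mathcal D(U(S))>\varepsilon]\le\delta$ for all $k$-piece functions and all densities is $\Theta(k^2/\varepsilon)$.*

## 4 Optimal Learning via FCF

The region $U(S)$ collects the mistakes of all fits. We now turn to the mistakes of one fit at a time.

### 4.1 Learning with an Arbitrary Fit

**Theorem 3.** *Let $f$ be a $k$-piece function, let $\mathcal D$ have a density, and let $\varepsilon,\delta\in(0,1)$. If*

$$T\ge\frac{8k+2\log_2(1/\delta)+3}{\varepsilon},$$

*then with probability at least $1-\delta$, every fit $h$ has $\operatorname{err}(h)\le\varepsilon$. For $k\ge2$, $\varepsilon\le1/4$ and $\delta\le1/2$, every learner needs $\Omega((k+\log(1/\delta))/\varepsilon)$ samples in the worst case, even if it also sees function values.*

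*Proof.* The lower bound is a standard missing mass argument, given in Appendix C. We prove the upper bound.

Draw $2T$ points, of which the first $T$ form $S$. Call a labeling $\sigma:[2T]\to[k]$ *stable* if no rearrangement of its labels increases

$$V(\sigma)=\sum_t x_t\cdot q_{\sigma(t)}.$$

If a convex function has subgradient $q_{\sigma(t)}$ at $x_t$ for every $t$, then $\sigma$ is stable. This is the necessity of permutation stability (Dawkins, Han, and Xu 2022, Theorem 1), and it follows by summing the subgradient inequalities.

Almost surely, distinct labelings have distinct values of $V$, because the difference is a nonzero linear function of the points. Two labelings that use each label equally often are rearrangements of each other. If both are stable, they have the same value and so coincide. Thus *a stable labeling is determined by its label counts*, a fact familiar from power diagrams (Aurenhammer, Hoffmann, and Aronov 1998).

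Let $r(\sigma)$ be the number of points at which $\sigma$ differs from the true labeling, and let $\Delta(\sigma)\in\mathbb Z^k$ be the difference of their count vectors. Then $\Delta$ is injective on stable labelings, and $\|\Delta(\sigma)\|_1\le2r(\sigma)$.

Put $r_0=\lfloor\varepsilon T\rfloor$. Let $A$ be the event that some fit of $S$ has error above $\varepsilon$. Let $B$ be the event that some stable $\sigma$ with $r(\sigma)\ge r_0$ is correct on all of $S$.

Given $S$ in $A$, fix a fit $h$ with error above $\varepsilon$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). So with probability at least $1/2$, the fit $h$ errs on at least $r_0$ of the last $T$ points. Label these $T$ points by the active piece of $h$, and label $S$ correctly. This labeling is stable. Hence $\Pr[A]\le2\Pr[B]$.

Now condition on the unordered set of $2T$ points. For a fixed labeling of this set, all its $r(\sigma)$ mistakes fall in the second half with probability at most $2^{-r(\sigma)}$. The conditional probability of $B$ is therefore at most

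$$\sum_{\substack{\sigma\text{ stable}\\ r(\sigma)\ge r_0}}2^{-r(\sigma)}\le2^{-r_0/2}\sum_{\Delta\in\mathbb Z^k}2^{-\|\Delta\|_1/4}=2^{-r_0/2}\left(\frac{1+2^{-1/4}}{1-2^{-1/4}}\right)^k\le2^{-r_0/2}\,12^k.$$

Since $r_0\ge8k+2\log_2(1/\delta)+2$, we get $\Pr[A]\le(12/16)^k\delta\le\delta$. □

### 4.2 The Value of Zeroth Order Information

By Theorem 3, function values can save at most a constant factor. For expected error, we can identify this constant.

A *learner* is any measurable, possibly randomized rule that maps a dataset and a test point to a predicted gradient. Its predictions need not come from a convex function. Let $\mathcal R(k,T)$ be the infimum over learners of the worst-case expected error over $k$-piece functions and densities on $\mathbb R^d$. Define $\mathcal R_0(k,T)$ in the same way for learners that also see the values $f(x_t)$.

**Theorem 4.** *For every $d\ge1$ and all $T\ge k\ge2$,*

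$$\frac{k-1}{T+k}\le\mathcal R(k,T)\le\frac{k-1}{T}, \tag{5}$$

$$\frac{k-1}{e(T+1)}\le\mathcal R_0(k,T)\le\frac{k-1}{eT}+e^{-T/k}. \tag{6}$$

*In particular, $\mathcal R(k,T)/\mathcal R_0(k,T)\to e$ as $T/k\to\infty$.*

The upper bound in (5) is attained by the pointwise smallest fit with $h(x_1)=0$. This is the function constructed by Rockafellar (1966), and one shortest path computation finds it. The lower bound holds even when the slopes are known. Its hard distribution depends on the learner and on $T$, and is chosen so that the learner gains almost nothing from the positions of the points beyond their order. Appendix B proves (5), and Appendix C proves (6).

### 4.3 Economic Applications

Return to the buyer of Section 1, who chooses among $k$ bundles at random prices. Fix the confidence level. By Theorem 3, after $O(k/\varepsilon)$ purchases, any values for the observed bundles that rationalize the history predict the next purchase with error at most $\varepsilon$. The seller may therefore select among these values by any criterion without losing the guarantee.

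By Corollary 1, $\Omega(k^2/\varepsilon)$ purchases can be necessary before the history *implies* the buyer's choice at a $1-\varepsilon$ fraction of prices. Two goods suffice for this separation. Prices and bundles in the example can be made positive by translating the inputs and adding a linear function to $f$. With one good, Theorem 2 shows that $O(k/\varepsilon)$ purchases suffice for both tasks.

## References

Afriat, S. N. 1967. The construction of utility functions from expenditure data. *International Economic Review*, 8(1).

Alon, N.; Livni, R.; Malliaris, M.; and Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. In *ACM Symposium on Theory of Computing*.

Auer, P.; and Ortner, R. 2007. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66.

Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20(1).

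Balcan, M.-F.; Daniely, A.; Mehta, R.; Urner, R.; and Vazirani, V. V. 2014. Learning economic parameters from revealed preferences. In *Web and Internet Economics*.

Beigman, E.; and Vohra, R. 2006. Learning from revealed preference. In *ACM Conference on Electronic Commerce*.

Berend, D.; and Kontorovich, A. 2012. The missing mass problem. *Statistics & Probability Letters*, 82(6).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4).

Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*.

Campi, M. C.; and Garatti, S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3).

Crowell, R. A.; and Tran, N. M. 2016. Tropical geometry and mechanism design. arXiv:1606.04880.

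Dawkins, Q.; Han, M.; and Xu, H. 2022. First-order convex fitting and its application to economics and optimization. In *AAAI Conference on Artificial Intelligence*.

Deza, M. M.; and Laurent, M. 1997. *Geometry of Cuts and Metrics*. Springer.

El-Yaniv, R.; and Wiener, Y. 2010. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11.

Fatemi, P.; Maskan, H.; Sra, S.; and Mohajerin Esfahani, P. 2026. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.

Gale, D. 1963. Neighborly and cyclic polytopes. In *Proceedings of Symposia in Pure Mathematics*, 7.

Hanneke, S. 2016. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17.

Hanneke, S.; and Yang, L. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2).

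Kaas, R.; and Buhrman, J. M. 1980. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1).

Li, Y.; Long, P. M.; and Srinivasan, A. 2001. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3).

Moran, S.; Snir, M.; and Manber, U. 1985. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4).

Rochet, J.-C. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2).

Rockafellar, R. T. 1966. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3).

Varian, H. R. 1982. The nonparametric approach to demand analysis. *Econometrica*, 50(4).

Zhivotovskiy, N.; and Hanneke, S. 2018. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742.

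## A Proofs for the Undetermined Region

Take the function $f$ and the extremal dataset constructed in Section 3.1. Let $w$ denote its arc lengths and $E$ its set of $\kappa$ essential arcs. Every label has an outgoing arc in $E$.

**Lemma A.1.** *There are disjoint closed balls $B_{ij}$, $(i,j)\in E$, such that all points of $B_{ij}$ have label $i$ and the following holds. Let $S$ be a dataset in the union of the balls in which label $j$ is observed. If $x\in B_{ij}$ and $g_{ij}(x)<g_{ij}(y)$ for all $y\in S\cap B_{ij}$, then $x\in U(S)$.*

*Proof.* Let $n_{ij}$ be the unit vector along $q_j-q_i$. Distinct arcs of $E$ leaving the same label have distinct vectors $n_{ij}$. For $d=1$, they point in opposite directions. For $d\ge2$, no three slopes are collinear. This is clear for points on the parabola or the moment curve. In the planar example, the line through $q_i$ and $q_j$, for $i,j\ge1$, also misses $q_0$, because it meets the vertical axis at height $-s_is_j\ne-1$.

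Choose $\gamma>0$ so that for each $(i,j)\in E$, every other simple path from $i$ to $j$ is longer than $w_{ij}+\gamma$. Let $z_{ij}$ be a witness of $(i,j)$, and center $B_{ij}$ at $z_{ij}+\rho n_{ij}$. For $(i,j),(i,j')\in E$,

$$g_{ij}(z_{ij'}+\rho n_{ij'})\ge w_{ij}-\rho\|q_j-q_i\|\,(n_{ij}\cdot n_{ij'}),$$

with equality when $j'=j$. The inner product is $1$ when $j'=j$ and is smaller otherwise. Choose $\rho>0$ small, and then choose the radii much smaller. This ensures:

1. On $B_{ij}$, the function $g_{ij}$ is less than $w_{ij}$ and less than all its values on the balls $B_{ij'}$ with $j'\ne j$.
2. Every point of $B_{ij}$ has label $i$ and satisfies $g_{ia}\ge w_{ia}-\gamma/k$ for all $a\ne i$.

These properties also make the balls disjoint.

Let $S$ and $x$ be as in the statement. If label $i$ is unobserved, then $x\in U(S)$. Otherwise, consider the constraint graph of $S$. The arc $(i,j)$ is longer than $g_{ij}(x)$, by the hypothesis and property 1. Every other simple path from $i$ to $j$ has fewer than $k$ arcs, so by property 2 it is longer than $w_{ij}>g_{ij}(x)$. Lemma 1 gives $x\in U(S)$. □

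**Proof of the lower bound in Theorem 2.** Let $\mathcal D$ put mass $1/\kappa$ uniformly on each ball, and draw $T+1$ points. Fix $(i,j)\in E$. With probability at least $1-2(1-1/\kappa)^{T+1}\ge1-2e^{-T/\kappa}$, the points hit both $B_{ij}$ and a ball with label $j$. In that case, $g_{ij}$ almost surely has a unique minimizer among the points in $B_{ij}$, and this point is critical by Lemma A.1. Different arcs give different points. Summing over $E$ and applying (4) proves the bound. □

**Proof of Corollary 1.** For the upper bound, apply Theorem 3 with accuracy $\varepsilon/k$ and use the second part of Lemma 1. Since $\delta\ge2^{-k}$, this takes $O(k^2/\varepsilon)$ samples.

For the lower bound, give each label mass $1/k$, divided equally among its balls and spread uniformly within each. Every ball has mass at least $1/k^2$. Let $C_{ij}$ be the sublevel set of $g_{ij}$ in $B_{ij}$ that has mass $8\varepsilon/k^2$.

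If $T\le k^2/(64\varepsilon)$, then each $C_{ij}$ is hit with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of these sets are missed. Since $\kappa\ge k^2/2$, the missed sets then have total mass at least $2\varepsilon$.

On this event, let $m$ be the number of unobserved labels. If $m>\varepsilon k$, then $\mathcal D(U(S))\ge m/k>\varepsilon$. Otherwise, the sets $C_{ij}$ with $j$ unobserved have total mass at most $m(k-1)\cdot8\varepsilon/k^2<8\varepsilon^2\le\varepsilon$. Every other missed set lies in $U(S)$ by Lemma A.1, so again $\mathcal D(U(S))>\varepsilon$. □

## B Proofs for Learning from Gradients Alone

**Upper bound in (5).** Let $r=\lambda(x_1)$. The vector $u_i=-\operatorname{dist}(i,r)$ is the coordinatewise smallest solution of (2) with $u_r=0$. Up to an additive constant, $h_u$ is therefore the smallest fit with $h(x_1)=0$.

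This fit can be computed without knowing the $b_i$. The observable lengths

$$w_{ij}-b_i+b_j=\min_{t:\,\lambda(x_t)=i}(q_i-q_j)\cdot x_t$$

have no negative cycle and give the same shortest paths. The negated distances to $r$ under these lengths are the intercepts $b_i+u_i-b_r$.

Draw $T+1$ points. Fix a shortest path tree directed toward $r$, and choose one witness for each of its at most $k-1$ arcs. Delete any unchosen point $x_t$ with $t\ge2$. Label $r$ is still observed at $x_1$, and every other label of $I$ is still observed at the witness of its outgoing tree arc. Tree arcs keep their lengths and no arc becomes shorter. Hence the fit is unchanged, and its piece $\lambda(x_t)$ is active at $x_t$.

The point $x_t$ is independent of the fit built from the other points, so that fit is almost surely differentiable at $x_t$. Thus at most $k-1$ of the $T$ points $x_2,\dots,x_{T+1}$ are mispredicted when left out. Their exchangeability gives $T\,\mathbb E\operatorname{err}(h)\le k-1$. □

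**Lower bound in (5).** Fix a learner and $\eta>0$, and let $N=T+1$. Use the slopes $q_i=(i,0,\dots,0)$ and the boxes $Q_z=(z,z+1)\times(0,1)^{d-1}$ for $z\in\mathbb N$. Every nondecreasing assignment of labels to finitely many boxes is realized by a $k$-piece function with these slopes: place the breakpoints at integers, and give unused slopes very low intercepts.

*Step 1: a prior preserved by subsampling.* Let $M_n$ be the set of nondecreasing sequences in $[k]^n$, so that $|M_n|=\binom{n+k-1}{k-1}$. Delete a uniformly random entry from a uniform element of $M_{n+1}$. The sequence in $M_n$ with label counts $a_1,\dots,a_k$ results with probability

$$\frac{\sum_i(a_i+1)}{(n+1)|M_{n+1}|}=\frac{n+k}{(n+1)|M_{n+1}|},$$

which does not depend on the counts. By induction, a uniform element of $M_L$ restricted to $N\le L$ uniformly random distinct positions is uniform on $M_N$.

*Step 2: removing the dependence on positions.* Let $z=(z_1<\dots<z_N)$, $s\in[N]$, $\sigma\in M_T$ and $i\in[k]$. Draw one uniform point from each box $Q_{z_1},\dots,Q_{z_N}$. Use the $s$-th as the test point. Label the others from left to right by $\sigma$, and give them to the learner in random order. Let $\pi_z(s,\sigma,i)$ be the probability that the learner predicts $q_i$.

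Color $z$ by the list of all these probabilities, rounded down to multiples of $\eta$. There are finitely many colors. Ramsey's theorem states that any finite coloring of the $N$-element subsets of $\mathbb N$ is constant on the $N$-element subsets of some infinite set. Let $\pi$ be the color on such a set. For all tuples $z$ from this set,

$$\pi_z(s,\sigma,i)\le\pi(s,\sigma,i)+\eta,\qquad\sum_i\pi(s,\sigma,i)\le1.$$

*Step 3: counting.* Take $L$ elements of this set, let $\mathcal D$ be uniform on their boxes, and label the boxes by a uniform element of $M_L$. The training and test points lie in $N$ distinct boxes except with probability at most $N^2/L$.

Condition on the boxes being distinct. By Step 1, their label sequence $\tau$, read from left to right, is uniform on $M_N$. The rank $s$ of the test point is uniform and independent of the boxes and their labels. Let $\tau_{-s}$ denote $\tau$ with entry $s$ deleted. By Step 2, the learner is correct with probability at most

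$$\eta+\frac1{N|M_N|}\sum_{s=1}^N\sum_{\tau\in M_N}\pi(s,\tau_{-s},\tau_s)\le\eta+\frac{|M_T|}{|M_N|}=\eta+\frac{T+1}{T+k}.$$

The inequality holds because $\tau\mapsto(\tau_{-s},\tau_s)$ is an injection into $M_T\times[k]$.

Some target in the prior therefore gives expected error at least $\frac{k-1}{T+k}-\eta-N^2/L$. Letting $L\to\infty$ and $\eta\to0$ completes the proof. □

## C Proofs for Learning with Function Values

**Upper bound in (6).** Take $c_t=f(x_t)$ in (1), as in Dawkins, Han, and Xu (2022). The resulting fit is $\max_{i\in I}l_i$, which errs only on unobserved labels. If label $i$ has probability $\mu_i$, the expected error is at most $\sum_i\mu_i(1-\mu_i)^T$. The heaviest label has $\mu_i\ge1/k$ and contributes at most $e^{-T/k}$. Every other label contributes at most $\mu_ie^{-\mu_iT}\le1/(eT)$. □

**Lower bounds in (6) and Theorem 3.** We describe the instance for $d=1$. In higher dimensions, append independent uniform coordinates on which $f$ does not depend.

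Let $J_i=(i-\frac14,i+\frac14)$. Draw $\theta_i$ uniformly from $J_i$, independently for $i\in[k]$, and put

$$l_i(x)=2\theta_ix-\theta_i^2=x^2-(x-\theta_i)^2.$$

Every point of $J_i$ has label $i$. Let $\mathcal D$ put mass $\mu_i$ uniformly on $J_i$.

If the sample misses $J_i$, then $\theta_i$ is still uniform given all observed values and gradients. A prediction at any point of $J_i$ is then correct with probability zero. By Fubini's theorem, the learner's error is almost surely at least the total mass of the missed intervals. We use three choices of masses, each time assigning the remaining mass to $J_k$.

* Take $\mu_i=1/(T+1)$ for $i<k$. The expected error is at least $\frac{k-1}{T+1}\big(1-\frac1{T+1}\big)^T\ge\frac{k-1}{e(T+1)}$.
* Take $\mu_i=4\varepsilon/(k-1)$ for $i<k$. If $T\le(k-1)/(32\varepsilon)$, each of these intervals is hit with probability at most $1/8$. With probability at least $3/4$, at least half of them are missed, and the error is at least $2\varepsilon$.
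* Take $\mu_1=2\varepsilon$. The error is at least $2\varepsilon$ with probability at least $(1-2\varepsilon)^T\ge e^{-4\varepsilon T}$. This exceeds $\delta$ when $T<\ln(1/\delta)/(4\varepsilon)$.

Each bound holds on average over $\theta$, and hence for some fixed $\theta$. The first proves the lower bound in (6). The other two prove the lower bound in Theorem 3. □
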